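\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\uL}{\underline\Lambda}
\newcommand{\un}{\underline\nu}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\KK}{\mathcal K}

\title{\bfseries Stabilization of a Bradytachic (1D, 2D) PDE Pair:\\
A Short Proof by Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A boundary-actuated transport PDE is coupled with a fast, counterconvecting
PDE on a rectangle, which has transport and possibly diffusion in an internal
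coordinate. For regular coefficients, positive fast speeds, and an axial speed
independent of the internal coordinate, Krstic proved that the backstepping
feedback of the reduced model stabilizes the pair exponentially in $L^2$ when
the time-scale ratio is below an explicit threshold, uniformly over a bounded
range of diffusion coefficients that includes zero. We give a shorter,
self-contained proof. After one fast transit time, the fast state equals its
quasi-steady value with the slow state read at slightly earlier times. The
effect of this delay is small in the maximum norm, and the slow state
contracts over a time window of fixed length. No boundary-layer system,
adjoint problem, or Lyapunov functional is needed. The threshold obtained is
at least $e^2/3$ times the original one.
\end{abstract}

\section{Introduction}

\subsection{Problem: from a boundary layer to a delay}
Backstepping stabilizes a transport equation with a spatial Volterra term
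\cite{KS}, and it was combined with singular perturbation for the thermal
convection loop in \cite{VK}. Krstic \cite{K} carried this combination to a
fast subsystem in two space dimensions,
\begin{align}
 u_t&=u_x+\int_0^Dc(x,z)v(x,z,t)\,dz, \label{eq:u}\\
 \delta v_t+\Lambda(x)v_x
 &=\varepsilon v_{zz}-\nu(x,z)v_z+d(x,z)v\nonumber\\
 &\quad+\int_0^D\theta(x,z,\zeta)v(x,\zeta,t)\,d\zeta+b(x,z)u(x,t),
 \label{eq:v}
\end{align}
with the single input $u(1,t)=U(t)$. At $\delta=0$ the pair reduces to a plant
of the class in \cite{KS}. Theorem~1 of \cite{K} states that the feedback
designed for that plant stabilizes the pair for all $\delta$ below an explicit
$\Delta$, uniformly in $\varepsilon\in[0,\bar\varepsilon]$.

The proof in \cite{K}, the only one we know, derives a PDE for the deviation
of $v$ from its quasi-steady value. That PDE is forced by $u_x$. The forcing
is estimated through an adjoint evolution and a lemma on its boundary traces,
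which leaves a term in $u(0,t)$. Two weighted Lyapunov functionals are then
combined, with an optimized relative weight, to absorb this term. A small-gain
argument is contemplated in \cite[Section~5.1]{K}, where it is pointed out
that the $L^2$ norm does not control the trace at a fixed time.

\subsection{Proof idea}
Along its axial characteristics, the fast equation \emph{is} the quasi-steady
equation. Hence, after a short transient, the pair is exactly
\begin{equation}
 u_t(x,t)=u_x(x,t)+\int_0^xf(x,\xi)\,u\big(\xi,t-r(x,\xi)\big)\,d\xi,
 \qquad r(x,\xi):=\delta\int_\xi^x\frac{dy}{\Lambda(y)},
 \label{eq:delayplant}
\end{equation}
where $f$ is the kernel of the reduced plant. The design ignores only the
delay $r$. We measure the resulting error $g$ in the maximum norm, in which
traces cost nothing. Backstepping bounds $u$ by the recent values of $g$, and
the equation $u_t=u_x+\cdots$ bounds $g$ by a multiple of $\delta$ times the
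recent values of $u$. These two bounds give exponential decay.

The tools have precedents. Hyperbolic PDEs are converted to delay equations in
\cite{KK,AAMD}. Writing a delay error as the integral of a time derivative,
and arguing with maxima over a window, are classical for delay equations
\cite[Chapter~5]{HV}. Small perturbations of finite-time stable hyperbolic
systems are studied in \cite{GPR}, with a decay rate logarithmic in the size
of the perturbation, and in \cite{KL}, with eventual smoothing. From \cite{K}
we take the design, the constructions behind the appendix, and the insight
that the quasi-steady operator absorbs a derivative. The axial characteristics
also appear there, for well-posedness only. No result of \cite{K} is assumed.

\paragraph{Contributions.}
All statements are under the hypotheses of \cite{K}, recalled in
Section~\ref{sec:problem}.
\begin{itemize}
\item The boundary-layer system and the whole Lyapunov analysis are replaced
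by two scalar inequalities (Lemmas~\ref{lem:slow} and~\ref{lem:error}).
\item The adjoint problem and its trace lemma are replaced by one subtraction
(Lemma~\ref{lem:absorb}). The only energy estimate left is the one that
constructs the reduced model.
\item The theorem of \cite{K} follows in full, on a range of $\delta$ at least
$e^2/3$ times as long, with a decay rate that tends to infinity as
$\delta\to0$.
\end{itemize}

\paragraph{Notation.}
We write $H=L^2(0,D)$, with inner product $\langle\cdot,\cdot\rangle$. The
symbol $\|\cdot\|$ is the $L^2$ norm on $(0,1)$ or on $(0,1)\times(0,D)$, and
$\|u(t)\|_\infty=\max_x|u(x,t)|$. The triangle $\{0\le\xi\le x\le1\}$ is $T$.
Operators and kernels depend on $\varepsilon$, which we omit from their names.

\section{Problem Formulation}\label{sec:problem}
Let $\delta>0$ and $0\le\varepsilon\le\bar\varepsilon$. Equations
\eqref{eq:u}, \eqref{eq:v} hold for $0<x<1$, $0<z<D$, with square-integrable
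initial data $u_0,v_0$ and
\begin{equation}
 u(1,t)=U(t),\qquad v|_{x=0}=0,\qquad
 (\nu v-\varepsilon v_z)|_{z=0}=0,\qquad \varepsilon v_z|_{z=D}=0 .
 \label{eq:bc}
\end{equation}

\begin{assumption}\label{as}
On their closed domains, $\Lambda,\nu,b$ are $C^1$ and $c,d,\theta$ are
continuous. Each $b(x,\cdot)$ is $C^2$, with $b_{zz}$ bounded. The speeds obey
$\Lambda\ge\uL>0$ and $\nu\ge\un>0$.
\end{assumption}

We keep the constants of \cite{K}. The suprema of
$|\Lambda|,|\Lambda'|,|\nu|,|\nu_z|,|\nu_z/\Lambda|,|d|$ are
$\bar\Lambda,\Lambda_1,\bar\nu,\nu_1,\rho_1,\bar d$, and those of
$|b|,|b_x|,|b_z|,|b_{zz}|$ are $B_0,B_x,B_z,B_{zz}$. Further,
\begin{gather*}
 M_C:=\sup_x\|c(x,\cdot)\|_H,\qquad
 \bar\theta:=\sup_x\|\theta(x,\cdot,\cdot)\|_{L^2((0,D)^2)},\qquad
 \omega:=\frac{\rho_1}2+\frac{\bar d+\bar\theta}{\uL},\\
 M_\Phi:=e^\omega,\qquad M_P:=\frac{M_\Phi\sqrt D\,B_0}{\uL},\qquad
 \bar f:=M_CM_P,\qquad \bar k:=e^{\bar f}-1 .
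\end{gather*}

\section{Reduced Model}
Let $\Theta$ be the integral operator in \eqref{eq:v}, and put
\[
 \LL:=\varepsilon\partial_z^2-\nu\partial_z+d+\Theta,\qquad
 B(x):=\frac{b(x,\cdot)}{\Lambda(x)},\qquad
 C(x)\phi:=\langle c(x,\cdot),\phi\rangle .
\]
Consider the following evolution in $x$, with a source and boundary fluxes
($j_D=0$ if $\varepsilon=0$):
\begin{equation}
 W_x=\Lambda^{-1}\LL W+G,\quad W(\xi)=\phi,\quad
 (\nu W-\varepsilon W_z)|_{z=0}=j_0,\quad \varepsilon W_z|_{z=D}=j_D .
 \label{eq:march}
\end{equation}
Multiplication by $W$ gives (Lemma~\ref{lem:march} in the appendix)
\begin{equation}
 \|W(x)\|_H\le M_\Phi\bigg[\|\phi\|_H+\int_\xi^x\|G\|_H
 +\bigg(\int_\xi^x\frac{j_0^2+j_D^2}{\uL\,\un}\bigg)^{1/2}\bigg].
 \label{eq:energy}
\end{equation}
Write $W(x)=\Phi(x,\xi)\phi$ when $G,j_0,j_D$ vanish. By Duhamel's formula,
the solution of the fast equation at $\delta=0$ is
\begin{equation}
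 (\PP u)(x):=\int_0^x\Phi(x,\xi)B(\xi)u(\xi)\,d\xi,
 \qquad \|\Phi(x,\xi)B(\xi)\|_H\le M_P .
 \label{eq:P}
\end{equation}
The reduced plant is $u_t=u_x+\FF u$, where $\FF:=C\PP$ is the Volterra
operator with kernel $f(x,\xi):=C(x)\Phi(x,\xi)B(\xi)$. This kernel is
continuous on $T$ by Lemma~\ref{lem:march}, and $|f|\le\bar f$.

The same $\Phi$ solves the fast equation for $\delta>0$. With $r$ from
\eqref{eq:delayplant}, we have
\[
 0\le r\le\mu:=\delta/\uL\quad\text{on }T .
\]
The derivative along the curve $\xi\mapsto(\xi,t-r(x,\xi))$ is
$\partial_x+(\delta/\Lambda)\partial_t$, so on this curve \eqref{eq:v} is
\eqref{eq:march} with $G=Bu$ and zero fluxes. The unforced fast semigroup is
therefore
\begin{equation}
 (S(t)v_0)(x)=
 \begin{cases}
 \Phi(x,\xi)v_0(\xi)&\text{if }t=r(x,\xi)\text{ with }0<\xi\le x,\\
 0&\text{if }t\ge r(x,0).
 \end{cases}
 \label{eq:S}
\end{equation}
As in \cite{K}, a \emph{mild solution} is a pair $(u,v)$, continuous in $t$
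with values in $L^2\times L^2$, that satisfies the equations integrated along
characteristics:
\begin{align}
 u(x,t)&=u_0(x+t)+U(x+t-1)+\int_0^t(Cv)(x+t-s,s)\,ds,\label{eq:mildu}\\
 v(t)&=S(t)v_0+\frac1\delta\int_0^tS(t-s)\,[b\,u(s)]\,ds.\label{eq:mildv}
\end{align}
Here $u_0$ and $Cv$ are extended by zero outside $0\le x\le1$, and $U$ by zero
to negative times. For $t\ge\mu$ we have $S(t)=0$, and the substitution
$s=t-r(x,\xi)$ turns \eqref{eq:mildv} into
\begin{equation}
 v(x,\cdot,t)=\int_0^x\Phi(x,\xi)B(\xi)\,u\big(\xi,t-r(x,\xi)\big)\,d\xi,
 \qquad t\ge\mu .
 \label{eq:delay}
\end{equation}
This is \eqref{eq:P} with a delay, and it gives \eqref{eq:delayplant}.

\section{Main Result}
The threshold of \cite{K}, with some of its abbreviations substituted, is
\begin{equation}
 \Delta:=\sup_{\lambda>0,\ \sigma>\sigma_0}\
 \frac{\frac12\uL(\sigma-\sigma_0)}
 {\bar fe^{\sigma/2}+\dfrac{\beta_1}{\lambda}
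 \Big(\beta_2+\sqrt{\beta_2^2+\lambda M_P^2}\Big)},
 \label{eq:Delta}
\end{equation}
where
\begin{gather}
 \sigma_0:=\frac{\Lambda_1+\nu_1+2\bar d+2\bar\theta}{\uL},\qquad
 M_T:=1+\bar ke^{\bar k},\qquad
 N_\Psi:=\bigg(\frac{2\bar\Lambda(\omega M_\Phi^2+M_\Phi)}{\un}\bigg)^{1/2},
 \nonumber\\
 \beta_1:=(1+\bar k)M_Ce^{(\lambda+\sigma)/2},\qquad
 \beta_2:=M_T(A_P+M_P^2M_C),\nonumber\\
 \begin{aligned}
 A_P:={}&M_\Phi\sqrt D\bigg[\frac{B_x+B_0\Lambda_1/\uL}{\uL}
 +\frac{\bar\varepsilon B_{zz}+\bar\nu B_z+(\bar d+\bar\theta)B_0}{\uL^2}\bigg]\\
 &+\frac{\sqrt D\,B_0}{\uL}
 +N_\Psi\frac{B_0\bar\nu+2\bar\varepsilon B_z}{\uL^2}.
 \end{aligned}\label{eq:AP}
\end{gather}
Our proof produces the threshold
\begin{equation}
 \Delta_1:=\frac{\uL}{(2+\bar f)(1+\bar k)e^{\bar k}M_CA_P}.
 \label{eq:Delta1}
\end{equation}
In both formulas a zero denominator gives $+\infty$.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{as} holds and $\varepsilon\in[0,\bar\varepsilon]$.
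The problem
\begin{equation}
 (\partial_x+\partial_\xi)k(x,\xi)=\int_\xi^xk(x,y)f(y,\xi)\,dy-f(x,\xi),
 \qquad k(x,0)=0,
 \label{eq:k}
\end{equation}
has exactly one continuous solution on $T$. Under the feedback
\begin{equation}
 U(t)=\int_0^1k(1,\xi)u(\xi,t)\,d\xi,
 \label{eq:U}
\end{equation}
the system \eqref{eq:u}, \eqref{eq:v}, \eqref{eq:bc} has exactly one mild
solution for each $\delta>0$. If $0<\delta<\Delta_1$ and $\alpha>0$ satisfies
\begin{equation}
 \frac{\delta}{\Delta_1}\,e^{\alpha\ell/2}<1,\qquad \ell:=1+2\delta/\uL,
 \label{eq:alpha}
\end{equation}
then there is $M\ge1$, independent of $\varepsilon$ and of the initial data,
such that
\begin{equation}
 \|u(t)\|^2+\|v(t)\|^2\le Me^{-\alpha t}\big(\|u_0\|^2+\|v_0\|^2\big),
 \qquad t\ge0 .
 \label{eq:main}
\end{equation}
Moreover, $\Delta_1\ge(e^2/3)\Delta$. In particular, \eqref{eq:main} holds for
every $0<\delta<\Delta$ with $M$ and $\alpha$ independent of $\varepsilon$,
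which is Theorem~1 of \cite{K}.
\end{theorem}

The pure-transport corollary of \cite{K} is recovered as well.

\begin{corollary}
If $\bar\varepsilon=0$, the theorem holds for $b\in C^1$, with the terms in
$\bar\varepsilon$ deleted from \eqref{eq:AP}.
\end{corollary}

\begin{proof}
The derivative $b_{zz}$ is used only in Lemma~\ref{lem:absorb}, where it is
multiplied by $\varepsilon$.
\end{proof}

\begin{remark}
For finite $\Delta_1$, condition \eqref{eq:alpha} allows every rate
$\alpha<(2/\ell)\ln(\Delta_1/\delta)$. This bound tends to infinity as
$\delta\to0$, in agreement with the finite-time stability of the reduced
closed loop.
\end{remark}

\section{Proof of Theorem \ref{thm}}
The appendix constructs the kernel, with $|k|\le\bar k$
(Lemma~\ref{lem:kernel}), and the mild solution (Lemma~\ref{lem:wp}).

It suffices to prove \eqref{eq:main} for solutions that are smooth in $t$ with
values in $L^2\times L^2$. Indeed, the closed loop is linear and time
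invariant, so the averages $\int\chi(s)(u,v)(t+s)\,ds$ with
$\chi\in C_c^\infty(0,\infty)$ are such solutions, and they converge to
$(u,v)(t)$ for every $t\ge0$ as $\chi$ runs through an approximate identity.
For such a solution, $u_x=u_t-Cv$ shows that $u$ is smooth in $t$ with values
in $H^1(0,1)$. Thus $u$ and $u_t$ are continuous in $(x,t)$. By
\eqref{eq:delay}, so is $Cv$ for $t\ge\mu$. Hence $u$ is a $C^1$ solution of
\eqref{eq:u}, with $u(1,t)=U(t)$, for $t\ge\mu$.

\subsection{Transformation and target system}
Define the \emph{delay error} $g:=Cv-\FF u$, so that $u_t=u_x+\FF u+g$.

\begin{lemma}[From the error to the state]\label{lem:slow}
For $t\ge1+\mu$,
\[
 \|u(t)\|_\infty\le(1+\bar k)e^{\bar k}\max_{t-1\le s\le t}\|g(s)\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $(\KK u)(x):=\int_0^xk(x,x-y)u(x-y)\,dy$, $\TT:=I-\KK$, and $w:=\TT u$.
Differentiating this integral in $x$ involves only the derivative of $k$ that
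appears in \eqref{eq:k}, and gives $(\KK u)_x=\KK u_x+\KK\FF u-\FF u$. Thus
$w_x=\TT(u_x+\FF u)$, and with \eqref{eq:U},
\[
 w_t=w_x+\TT g,\qquad w(1,t)=0 .
\]
So $w(x,t)=\int_x^1(\TT g)(y,t+x-y)\,dy$, where
$\|\TT g\|_\infty\le(1+\bar k)\|g\|_\infty$. Finally,
$|u(x)|\le\|w\|_\infty+\bar k\int_0^x|u|$, and Gronwall's inequality gives
$\|u\|_\infty\le e^{\bar k}\|w\|_\infty$.
\end{proof}

\subsection{Bound on delay error}
The next lemma is a pointwise counterpart of \cite[Lemma~2]{K}. The
subtraction in its proof is the lifting familiar from boundary control
\cite[Section~3.3]{CZ}.

\begin{lemma}[Absorption of a derivative]\label{lem:absorb}
If $h\in C^1([0,x])$ and $h(0)=0$, then
\[
 \|(\PP h')(x)\|_H\le A_P\max_{[0,x]}|h| .
\]
\end{lemma}

\begin{proof}
We may assume $\max|h|=1$. In the equation for $W:=\PP h'-Bh$, the terms in
$h'$ cancel. Thus $W$ solves \eqref{eq:march} on $[0,x]$ with $W(0)=0$ and
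\[
 G=\Big(\frac{\LL b}{\Lambda^2}-B'\Big)h,\qquad
 j_0=\frac{(\varepsilon b_z-\nu b)|_{z=0}}{\Lambda}\,h,\qquad
 j_D=-\frac{\varepsilon b_z|_{z=D}}{\Lambda}\,h .
\]
By \eqref{eq:energy},
\[
 \|(\PP h')(x)\|_H\le
 M_\Phi\sup\Big(\|B'\|_H+\frac{\|\LL b\|_H}{\uL^2}\Big)+\|B(x)\|_H
 +M_\Phi\sqrt{\frac{\uL}{\un}}\;\frac{B_0\bar\nu+2\bar\varepsilon B_z}{\uL^2}.
\]
Each of the three terms is at most the corresponding term of \eqref{eq:AP}.
For the third, note that
$N_\Psi^2=2(\omega+e^{-\omega})M_\Phi^2\bar\Lambda/\un$ and
$\omega+e^{-\omega}\ge1$.
\end{proof}

\begin{lemma}[From the state to the error]\label{lem:error}
For $t\ge2\mu$,
\[
 \|g(t)\|_\infty\le\mu(2+\bar f)M_CA_P\,N,\qquad
 N:=\max_{t-2\mu\le s\le t}\|u(s)\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix $(x,t)$. For $0\le\xi\le x$ put $\tau(\xi):=t-r(x,\xi)$, an increasing
function with values in $[t-\mu,t]$, and
\[
 h(\xi):=\int_0^\xi\big[u(y,\tau(y))-u(y,t)\big]\,dy,\qquad
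 m(\xi):=\int_{\tau(\xi)}^tu(\xi,s)\,ds .
\]
By \eqref{eq:P} and \eqref{eq:delay}, $g(x,t)=C(x)(\PP h')(x)$. In view of
Lemma~\ref{lem:absorb}, it remains to show that $|h|\le\mu(2+\bar f)N$. Since
$u_x=u_t-Cv$,
\[
 m'(\xi)=-h'(\xi)-\tau'(\xi)\,u(\xi,\tau(\xi))
 -\int_{\tau(\xi)}^t(Cv)(\xi,s)\,ds .
\]
Here $|Cv|\le\bar fN$ by \eqref{eq:delay}, and $|m(\xi)|\le(t-\tau(\xi))N$.
Integration from $0$ to $\xi$ gives
\[
 |h(\xi)|\le\big[(t-\tau(0))+(t-\tau(\xi))+(\tau(\xi)-\tau(0))+\mu\bar f\,\big]N
 \le\mu(2+\bar f)N .\qedhere
\]
\end{proof}

\subsection{Contraction and comparison of thresholds}
Lemmas~\ref{lem:slow} and~\ref{lem:error} combine to
\begin{equation}
 \|u(t)\|_\infty\le\frac{\delta}{\Delta_1}\max_{t-\ell\le s\le t}\|u(s)\|_\infty,
 \qquad t\ge\ell .
 \label{eq:contract}
\end{equation}
By \eqref{eq:contract} and \eqref{eq:alpha}, a positive maximum of
$e^{\alpha t/2}\|u(t)\|_\infty$ over an interval $[\ell,t_1]$ cannot occur at
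a time $t\ge2\ell$. Therefore
\begin{equation}
 \|u(t)\|_\infty\le e^{\alpha\ell}e^{-\alpha t/2}
 \max_{\ell\le s\le2\ell}\|u(s)\|_\infty,\qquad t\ge\ell .
 \label{eq:decay}
\end{equation}

We next bound the last maximum by $E_0:=\|u_0\|+\|v_0\|$. Let $K$ denote
constants independent of $\varepsilon$ and of the initial data. By
Lemma~\ref{lem:wp}, $\|u(t)\|+\|v(t)\|\le KE_0$ on $[0,2\ell]$, and so
$|U|\le KE_0$ there. Insert \eqref{eq:mildu} into \eqref{eq:delay}, and change
the variable $\xi$ to $\xi+t-r(x,\xi)$, whose derivative is at least $1$. For
$\mu\le t\le2\ell$ this gives
\[
 \|v(x,\cdot,t)\|_H\le M_P\Big(\|u_0\|_{L^1}
 +\int_0^t\big(|U(s)|+\|Cv(s)\|_{L^1}\big)\,ds\Big)\le KE_0,
\]
first for almost every $(x,t)$ and then for all by continuity. For
$\ell\le t\le2\ell$, formula \eqref{eq:mildu} involves only $U$ and $Cv$ at
times in $[2\mu,2\ell]$. Hence $\|u(t)\|_\infty\le KE_0$ on $[\ell,2\ell]$.

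Now \eqref{eq:decay} and \eqref{eq:delay} give
$\|u(t)\|+\|v(t)\|\le Ke^{-\alpha t/2}E_0$ for $t\ge2\ell$. Together with the
bound on $[0,2\ell]$, this is \eqref{eq:main}.

It remains to compare the thresholds; we may assume $M_CA_P>0$. In
\eqref{eq:Delta}, the numerator is at most $\uL\sigma/2$ and the denominator
is at least $2\beta_1M_TA_P/\lambda$. Since $e^s\ge es$, we have
$e^{(\lambda+\sigma)/2}\ge e^2\lambda\sigma/4$. Also $e^{\bar k}\le M_T$ and
$\bar fe^{\bar k}\le\bar ke^{\bar k}\le M_T$, so
$(2+\bar f)e^{\bar k}\le3M_T$. Consequently
\[
 \Delta\le\frac{\uL}{e^2(1+\bar k)M_TM_CA_P}\le\frac3{e^2}\,\Delta_1 .
\]
This completes the proof. \hfill$\square$

\section{Example: Constant Coefficients}
Let $\Lambda=\nu=b=c=D=1$ and $d=\theta=\bar\varepsilon=0$. Then $\Phi(x,\xi)$
shifts to the right by $x-\xi$, and $f(x,\xi)=1-(x-\xi)$. For $t\ge\delta$ the
slow state satisfies
\[
 u_t(x,t)=u_x(x,t)+\int_0^x(1-y)\,u(x-y,t-\delta y)\,dy .
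\]
The constants are $M_C=M_P=\bar f=1$, $\bar k=e-1$, and $A_P=1+\sqrt2$. They
give $\Delta\approx1.4\times10^{-3}$ and
$\Delta_1=[3(1+\sqrt2)e^e]^{-1}\approx9.1\times10^{-3}$. At $\delta=10^{-3}$,
the rate $\alpha=4$ is admissible.

\section{Concluding Remarks}
The stability of the pair comes down to the robustness of the design in
\cite{KS} to a small delay in its Volterra term. The coordinate $z$ enters the
stability estimates only through \eqref{eq:energy}, which is why they are
uniform in $\varepsilon$. The exact formula \eqref{eq:delay} relies on the
structural hypothesis of \cite{K} that $\Lambda$ does not depend on $z$. We do
not claim that $\Delta_1$ is sharp.

\appendix
\section*{Appendix}
The three lemmas below hold under Assumption~\ref{as}. They use the same
standard constructions as the appendix of \cite{K}, with boundary fluxes added
in the first.

We use Lions' theorem \cite[Chapter~XVIII]{DL} in the following form. Let
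$V=H^1(0,D)$, and let $a(x;\cdot,\cdot)$ be uniformly bounded bilinear forms
on $V$, measurable in $x$, with
$a(x;\psi,\psi)\ge c_1\|\psi\|_V^2-c_2\|\psi\|_H^2$ and $c_1>0$. For
$\phi\in H$ and $J\in L^2(\xi,1;V')$, exactly one
$W\in L^2(\xi,1;V)\cap H^1(\xi,1;V')$ satisfies $W'+a(x;W,\cdot)=J$ and
$W(\xi)=\phi$. It is continuous into $H$, and $\|W\|_H^2$ is absolutely
continuous with derivative $2\langle W',W\rangle$.

\begin{lemma}[Evolution in $x$]\label{lem:march}
Let $\phi\in H$, $G\in L^2(\xi,1;H)$, and $j_0,j_D\in L^2(\xi,1)$, with
$j_D=0$ if $\varepsilon=0$. Then \eqref{eq:march} has a unique solution in
$C([\xi,1];H)$, variational if $\varepsilon>0$ and along characteristics if
$\varepsilon=0$, and \eqref{eq:energy} holds. The family $\Phi$ is strongly
continuous on $T$.
\end{lemma}

\begin{proof}
Integration by parts in $z$ gives
\begin{align*}
 \langle\LL W,W\rangle={}&\big(j_0W-\tfrac12\nu W^2\big)\big|_{z=0}
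 +\big(j_DW-\tfrac12\nu W^2\big)\big|_{z=D}\\
 &-\varepsilon\|W_z\|_H^2+\big\langle(\tfrac12\nu_z+d+\Theta)W,W\big\rangle .
\end{align*}
Since $jW-\frac12\nu W^2\le j^2/(2\un)$,
\begin{equation}
 \frac{d}{dx}\|W\|_H^2\le2\omega\|W\|_H^2+2\|G\|_H\|W\|_H
 +\frac{j_0^2+j_D^2}{\uL\,\un},
 \label{eq:diff}
\end{equation}
and Gronwall's inequality, in its square-root form, yields \eqref{eq:energy}.

For $\varepsilon>0$, existence, uniqueness, and this computation are justified
by Lions' theorem with
\begin{align*}
 \Lambda\,a(x;W,\psi)&=\varepsilon\langle W_z,\psi_z\rangle
 +(\nu W\psi)|_{z=0}+\langle\nu W_z-dW-\Theta W,\psi\rangle,\\
 J(\psi)&=\langle G,\psi\rangle+\big(j_0\psi(0)+j_D\psi(D)\big)/\Lambda .
\end{align*}
For $\varepsilon=0$, first take $d=\theta=0$ and integrate along the curves
$dz/dx=\nu/\Lambda$. If $\phi,G,j_0$ are $C^1$ and compactly supported in
their open domains, the solution is $C^1$ and the computation is classical.
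Continuity into $H$ and the integrated form of \eqref{eq:diff} pass to $L^2$
data by density. The bounded term $\Lambda^{-1}(d+\Theta)W$ is then added to
$G$ by Picard iteration.

By uniqueness, $\Phi(x,\xi)=\Phi(x,\xi')\Phi(\xi',\xi)$ for
$\xi\le\xi'\le x$. For $\phi\in C_c^\infty(0,D)$, estimate \eqref{eq:energy}
applied to $\Phi(\cdot,\xi)\phi-\phi$, with $G=\Lambda^{-1}\LL\phi$, gives
$\|\Phi(\xi',\xi)\phi-\phi\|_H=O(\xi'-\xi)$. Thus $\Phi(x,\xi)\phi$ is
Lipschitz in $\xi$ uniformly in $x$. Being continuous in $x$, it is jointly
continuous. This extends to all $\phi\in H$ by density.
\end{proof}

\begin{lemma}[Kernel]\label{lem:kernel}
Problem \eqref{eq:k} has a unique continuous solution. It is continuously
differentiable in the direction $(1,1)$, and $|k|\le\bar k$.
\end{lemma}

\begin{proof}
Integration in the direction $(1,1)$ turns \eqref{eq:k} into
$k=k_1+\mathcal Mk$ in $C(T)$, where
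\begin{gather*}
 k_1(x,\xi)=-\int_0^\xi f(x-\xi+s,s)\,ds,\\
 (\mathcal Mk)(x,\xi)=\int_0^\xi\!\int_s^{x-\xi+s}k(x-\xi+s,y)f(y,s)\,dy\,ds .
\end{gather*}
We have $|k_1|\le\bar fx$ and
$|(\mathcal Mk)(x,\xi)|\le\bar f\int_0^x\max_y|k(s,y)|\,ds$. Hence
$\|\mathcal M^n\|\le\bar f^n/n!$ and
$|\mathcal M^nk_1|\le\bar f^{n+1}/(n+1)!$. The unique solution is
$\sum_{n\ge0}\mathcal M^nk_1$, which is bounded by $e^{\bar f}-1$. The
integral equation gives the differentiability.
\end{proof}

\begin{lemma}[Well-posedness]\label{lem:wp}
For each $\delta>0$ the closed loop has a unique mild solution. On each
interval $[0,t_1]$ it obeys $\|u(t)\|+\|v(t)\|\le K(\|u_0\|+\|v_0\|)$, with
$K$ independent of $\varepsilon$, $\delta$, and the initial data.
\end{lemma}

\begin{proof}
In \eqref{eq:S} we have $dx/\Lambda(x)=d\xi/\Lambda(\xi)$, so
$\|S(t)\|\le M_\Phi(\bar\Lambda/\uL)^{1/2}$. Strong continuity of $S$ follows
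from that of $\Phi$, first on $C_c((0,1);H)$ and then by density. Because $S$
vanishes after the time $\delta/\uL$, formula \eqref{eq:mildv} gives
\[
 \|v(t)\|\le K\Big(\|v_0\|+\max_{[0,t]}\|u\|\Big).
\]
Substitute \eqref{eq:mildv} and \eqref{eq:U} into \eqref{eq:mildu}. As
translations are continuous in $L^2$, the result is an equation
$u=u^0+\mathcal Nu$ in $C([0,t_1];L^2(0,1))$. Here
$\|u^0(t)\|\le K(\|u_0\|+\|v_0\|)$, the map $\mathcal N$ is linear, and by
Cauchy--Schwarz
\[
 \|(\mathcal Nu)(t)\|^2\le K\int_0^t\max_{[0,s]}\|u\|^2\,ds .
\]
Hence $\|\mathcal N^n\|^2\le(Kt_1)^n/n!$. The unique solution is
$u=\sum_{n\ge0}\mathcal N^nu^0$, and it has the stated bound.
\end{proof}

\end{document}
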